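\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Self-Tuning, Nearly Optimal Learning Dynamics\\ in Social Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
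Celis, Krafft and Vishnoi showed that a group whose members imitate one another behaves like the multiplicative weights method. Its regret is governed by a learning rate built into the individuals, while the right rate depends on the horizon and on the environment. They asked whether groups match the ideal rate, and what happens when the environment changes. We show that \emph{imitation itself can do the tuning}. Let each individual hold, besides an option, a probability of taking part in the next exchange, and let whoever copies the option copy this probability too. With $N$ individuals and $m$ options, this single time-independent rule has average regret
\[
O\Big(\sqrt{\tfrac{S\ln N}{T}}+\tfrac{m\ln N}{N}\Big)
\]
against the best sequence of options with at most $S$ constant blocks. The bound holds for all $T$ and $S$ simultaneously and for arbitrary rewards, including rewards that react to the group. It is optimal up to the logarithms: every protocol for $N$ individuals, even one with unlimited memory and communication that knows $T$ and $S$, has worst-case regret $\Omega(\min\{1,\sqrt{S\ln m/T}+m/N\})$. The same rule converges faster when one option is best by a margin. We also identify the learning rate that the group selects: up to logarithms, it is $1/\sqrt T$ in a minority game and at least the margin in a stable environment. Finally, we prove that no rule with comparable communication can have these guarantees if an individual's only state is its option.
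\end{abstract}

\section{Introduction}

One way to explain a simple behavior is to exhibit a problem that it solves well. Celis, Krafft and Vishnoi \cite{CKV} gave such an explanation for imitation. In their model, $N$ individuals repeatedly choose among $m$ options of unknown quality, in two steps:
\begin{enumerate}
\item {\bf Sampling --} an individual looks at the option of a random member who did not sit out, and
\item {\bf Adopting --} it takes that option with a probability that depends on the option's latest reward.
\end{enumerate}
Nobody keeps a record of past rewards. Even so, the popularities of the options move like the weights of the multiplicative weights update (MWU) method \cite{AHK}, and a large group has small regret.

This explanation leaves one thing unexplained. The MWU method has a learning rate, which here is fixed by a parameter $\beta$ that describes how strongly individuals respond to a reward. A high rate makes the group chase noise, and a low rate makes it slow. The classical choice is about $1/\sqrt T$ for a horizon $T$, and about $\sqrt{S/T}$ if the best option changes $S$ times. A much higher rate is better if one option is clearly the best. An individual with no clock and no memory knows none of these quantities. The paper \cite{CKV} ends by asking whether groups nevertheless match the ideal value for their context, and how they fare when qualities change or depend on each other. We study the mathematical question behind both: \emph{can a group of imitators find its own learning rate, and so perform nearly optimally in every environment?}

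\subsection*{Our Contribution.}

We show that it can, if individuals imitate one more thing: \emph{how often to take part}. Each individual has a rate, which is the probability that it joins the exchange at a given step. Those who sit out neither copy nor are copied. An individual who copies an option also copies the rate of its holder. Rates are never evaluated or compared. We prove the following.
\begin{itemize}
\item \emph{The group is nearly minimax optimal.} One fixed rule is within a logarithmic factor of the best worst-case regret of any protocol for $N$ individuals, at every horizon and for every number of changes of the best option. Thus memory, clocks, central control and advance tuning are together worth at most a factor $O(\ln N)$.
\item \emph{The selected rate depends on the context.} In a minority game the group's rate falls like $1/\sqrt T$, up to logarithms. When one option is best by a margin, the rate stays high and the regret falls like $1/T$.
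\item \emph{Some additional state is necessary.} The long-run regret of our dynamics is exponentially small in the time it needs to find a clearly best option. If an individual holds only an option, the long-run regret is at least inverse quadratic in that time.
\end{itemize}

The proofs rest on two observations. The first is an accounting identity: the group's mean waiting time between exchanges can grow only to the extent that the whole group outperforms its active members. The second is that the reciprocal of the size of a subpopulation, suitably shifted, gives a supermartingale even when that subpopulation is extinct. Neither requires the finite group to stay close to an infinite one, so the bounds hold for all times and with nearly the smallest possible group.

\section{Model, Our Results and Overview}

\subsection{The Model}\label{sec:model}

There are $N$ individuals and $m\ge2$ options. At each step $t=1,2,\dots$ every individual holds one option, and $Q^t_j$ is the fraction holding option $j$. The environment then chooses rewards $R^t\in[0,1]^m$. It may use any randomized rule that depends on the history, including the current states of all individuals, but it does not see their future coin tosses. An individual holding $j$ earns $R^t_j$, so the group earns $\ip{Q^t}{R^t}$ on average.

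The dynamics has one parameter, an exploration level $0<\mu\le10^{-3}$. Set
\[
\eps:=\mu\ln(1/\mu),\qquad K:=\lfloor\log_2(1/\eps)\rfloor,\qquad \cD:=\{2^{-1},2^{-2},\dots,2^{-K}\}.
\]
The state of an individual is its \emph{type} $(j,\delta)$, consisting of an option $j\in[m]$ and a \emph{rate} $\delta\in\cD$. A \emph{fresh} type is a draw from the distribution
\[
\pi(j,\delta):=\frac{\delta}{mZ},\qquad Z:=\sum_{\delta\in\cD}\delta\in[\tfrac12,1].
\]
Initially the options are arbitrary and all rates equal $\frac12$. Once $R^t$ is chosen, each individual becomes \emph{active} independently, with probability equal to its rate. The others sit out and keep their types. The active individuals update simultaneously and independently, as follows.

\paragraph{(1) Sampling.} Let $b$ be the number of other active individuals. The individual tosses a fair coin. On heads, it samples one of these $b$ individuals uniformly, or nobody if $b=0$. On tails, it draws a fresh type with probability $\mu/(\mu+b/N)$.

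\paragraph{(2) Adopting.} If it sampled an individual of type $(j,\delta)$, it adopts that type with probability $R^t_j$. If it drew a fresh type, it adopts it. In all other cases it keeps its type.

We call this the \emph{self-tuning dynamics}. An individual stores $O(\log\log(1/\mu))$ bits beyond its option, and uses at most one reward per step to update. Those who sit out still earn the rewards of their options and count towards the regret.

Nobody needs to know $b$ or $N$. On heads, an individual inspects the others in random order until it meets an active one. On tails, it repeats the following: with probability $\mu/(1+\mu)$ it stops and draws a fresh type; otherwise it inspects a uniformly random individual, and stops if that is another active one. In either case it inspects a given inactive individual with probability at most $1/(b+1)$, and a given other active individual with probability at most $1/b$. So a single search may be long, but each individual is inspected by at most one other per step in expectation.

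\paragraph{Examples of the model.} The environment of \cite{CKV} has independent rewards $R^t_j\sim\mathrm{Bernoulli}(\eta_j)$. Our model also allows the qualities $\eta_j$ to jump or drift, and allows any dependence across options and time. It includes crowding as well. An example is the \emph{minority game}, where $m=2$ and $R^t=(1,0)$ if $Q^t_1<\frac12$, while $R^t=(0,1)$ otherwise.

The adoption probability in \cite{CKV} is $\alpha+(\beta-\alpha)R^t_j$ for some $\alpha<\beta$. Using it in step (2) amounts to rescaling the rewards, which multiplies our main bound by $1/(\beta-\alpha)$. Any constant sensitivity therefore gives the same order of regret.

\subsection{Our Results and Overview}\label{sec:overview}

For $1\le S\le T$, let $\Sigma_{T,S}$ be the set of sequences in $[m]^T$ that consist of at most $S$ constant blocks. Define
\[
\Reg_N(T,S):=\frac1T\,\E\Big[\max_{\sigma\in\Sigma_{T,S}}\sum_{t=1}^TR^t_{\sigma_t}-\sum_{t=1}^T\ip{Q^t}{R^t}\Big].
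\]
For $S=1$ and fixed qualities, this is at least the regret against the option of highest quality, which is the measure used in \cite{CKV}. In this overview we take $\mu=48m/N$. This requires $N/m$ to exceed an absolute constant; below that constant, every protocol has constant worst-case regret. Our main result is the following; see Theorems~\ref{thm:main} and~\ref{thm:lower}.

\emph{\textbf{Self-tuning imitation is nearly minimax optimal.} In every environment and for all $T$ and $S$,
\[
\Reg_N(T,S)=O\Big(\sqrt{\tfrac{S\ln N}{T}}+\tfrac mN\ln\tfrac Nm\Big).
\]
Every protocol has regret $\Omega(\min\{1,\sqrt{S\ln m/T}+m/N\})$ in some environment.}

In particular, a group of size $O(\frac mx\ln\frac1x)$ reaches any small regret $x$, whereas the analysis of \cite{CKV} needs size $m^{\Theta(1/x^2)}$. For easy environments the same dynamics does better; see Theorem~\ref{thm:gap}.

\emph{\textbf{The group exploits a margin.} If one option beats every other by $\Delta$ in expectation, the average regret against it is $O\big(\frac{\ln N}{\Delta}(\frac1T+\frac mN)\big)$.}

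These two bounds call for different learning rates, and the difference is visible in the population. Let $\delta^t_i$ be the rate of individual $i$ at step $t$. Define the \emph{patience} and the \emph{rate of the group} by
\[
W^t:=\frac1N\sum_{i=1}^N\frac1{\delta^t_i},\qquad \bar\delta^t:=\frac1{W^t}.
\]
The next statement is Theorem~\ref{thm:rate}.

\emph{\textbf{The group selects its rate according to the context.} In the minority game, the expected time average of $\bar\delta^t$ is within a factor $O(\sqrt{\ln N})$ of $1/\sqrt T$, for $T$ between about $\ln N$ and $(N/\ln N)^2$. With a margin $\Delta$, we have $\E\bar\delta^T=\Omega(\Delta/\ln N)$ for $T$ up to about $N/m$.}

Finally, the rate cannot simply be dropped from the state; see Theorem~\ref{thm:optiononly}.

\emph{\textbf{Options alone are not enough.} Let $m=2$. Suppose that individuals hold only options and that each is inspected $O(1)$ times per step. If the group finds a clearly best option from any start in $\tau$ steps, then in some environment its regret remains $\Omega(1/\tau^2)$ forever, whatever the value of $N$.}

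Our dynamics has $\tau=O(\ln N)$ from any initial options, and long-run regret $O(\ln N/N)$. An equally quick rule without additional state has long-run regret $\Omega(1/\ln^2N)$.

To see why the dynamics works, consider for a moment an infinite group without exploration. This calculation is only motivation and is not used in the proofs. The fraction $w^t_{j,\delta}$ of type $(j,\delta)$ obeys
\begin{equation}\label{eq:infinite}
w^{t+1}_{j,\delta}=w^t_{j,\delta}\Big(1+\frac\delta2\,(R^t_j-\lambda^t)\Big),
\end{equation}
where $\lambda^t$ is the mean reward of the active individuals. So the probability of taking part acts as a learning rate. Equation \eqref{eq:infinite} is the weight update of the adaptive algorithms ML-Prod \cite{GSE} and iProd \cite{KE}. No fraction can exceed $1$, so no option can beat $\lambda^t$ for long, at any time scale $1/\delta$ that is present in the population.

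This controls only the active individuals, who may be a tiny and unrepresentative part of the group. To reach the others, divide \eqref{eq:infinite} by $\delta$ and sum over types:
\[
W^{t+1}-W^t=\tfrac12\big(\ip{Q^t}{R^t}-\lambda^t\big).
\]
Patience starts at its minimum value. Hence the cumulative reward of the whole group is at least that of its active members. A patient group is slow to react to a change, but it could only become patient by earning the cost of that delay in advance.

In a finite group, types go extinct, and exploration has to bring them back. It turns out that an inflow of order $\delta$ individuals per step is enough for a type of rate $\delta$. Each such newcomer adds $1/(N\delta)$ to the patience. So each of the $mK$ types costs $O(1/N)$ per step, whatever its rate. This explains the choice of $\pi$ and the second term of the regret bound. The remaining difficulty is that the number of active individuals may be of order $m\ln(N/m)$, and the number of a given type may be zero. We need errors of order $m/N$, which concentration bounds cannot give at these sizes. We work instead with a negative moment of each type's count (Lemma~\ref{lem:growth}).

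\section{Related Work}

The closest work is on imitation in complete groups. For fixed qualities, Celis, Krafft and Vishnoi \cite{CKV} prove regret $6\delta$, where $\delta=\ln\frac{\beta}{1-\beta}$, by coupling the finite and infinite dynamics over short epochs. Su, Zubeldia and Lynch \cite{SZL} show that a related asynchronous process eventually agrees on the best option with high probability, also on regular graphs. Lazarsfeld and Alistarh \cite{LA} study gossip protocols whose only state is the option. For stationary rewards with constant means they obtain cumulative regret $O(\log m+\log^3N)$ at all horizons. For very long horizons this is stronger than Theorem~\ref{thm:gap}, since their protocol does not explore. For adversarial rewards they obtain average regret $O(\sqrt{\log m/T})$ when the rate is chosen as a function of $T$ and $T=O(\log N)$. Theorem~\ref{thm:main} removes both conditions and allows the comparator to switch. It uses a few more bits of state, and it uses sampling among the active individuals, as in \cite{CKV}, in place of a single uniform sample. Adoption with probability proportional to the observed reward is a classical rule; see \cite{Schlag}.

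Centralized learners can track a changing best option \cite{HW}, and can do so without tuning \cite{DGS,LS}. We borrow several ideas from that literature. The update \eqref{eq:infinite} with many rates is due to Gaillard, Stoltz and van Erven \cite{GSE}, and we follow them in turning a second-order bound into a bound for a margin. Koolen and van Erven \cite{KE} put weights on pairs of an expert and a rate. Both algorithms play the weights tilted by the rate, which corresponds to our active individuals. Mirror descent with a weighted entropy \cite{BDHN,CLW} plays untilted weights, and a sum of weights divided by rates, like our patience, appears in its Bregman divergence. All these algorithms store real weights and see all rewards. What is new here is that plain copying carries out such an update, and that the guarantees survive random drift and extinction in a group of nearly minimal size.

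That a rate of change can itself be inherited is an old idea. It appears in work on seed dormancy \cite{Cohen} and on self-adaptive mutation rates in evolutionary algorithms \cite{DWY}. Acerbi, Enquist and Ghirlanda \cite{AEG} study a model in which openness to social learning is socially learned, and find that it tends to produce conservative individuals. In our dynamics, an individual who rarely listens is also rarely heard, so conservatism has no automatic advantage. The link between selection and MWU at a fixed rate appears in \cite{CLPV}. We know of no earlier regret guarantee for a finite population with inherited rates.

The environments in our lower bounds adapt Cover's adversary for deterministic predictors \cite{Cover} and the threshold sequences of Meron and Feder for finite-state predictors \cite{MF}.

\section{Technical Details and Proofs}

Except in Section~\ref{sec:lower}, we assume $0<\mu\le10^{-3}$ and $N\ge48m/\mu$, and we write
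\[
M:=\mu N\ge48m,\qquad \ell:=\ln(1+12m/\mu).
\]
Then $6\mu\le\eps\le2^{-7}$, $\ \eps\le2^{-K}<2\eps$, $\ 2\mu K\le3\eps$ and $\ell\ge\max\{\ln(1/\mu),\ln(em)\}$. We have not optimized constants.

\subsection{Basic Facts}

\begin{fact}\label{fact:set}
Let $\cA$ contain each $i\in[N]$ independently with probability $\delta_i>0$. Put $A=|\cA|$ and $\bar A=\sum_i\delta_i$. For any set functions $F_i$,
\[
\E\sum_{i\in\cA}F_i(\cA\setminus i)=\sum_{i=1}^N\delta_i\,\E F_i(\cA\setminus i).
\]
Moreover, $\E\frac1{1+A}\le1/\bar A$ and $\Prob[A=0]\le e^{-\bar A}$.
\end{fact}
\begin{proof}
The event $i\in\cA$ is independent of $\cA\setminus i$, which gives the identity. With $F_i(B)=1/(1+|B|)$, its left side is at most $1$ and its right side is at least $\bar A\,\E\frac1{1+A}$. Finally, $\prod_i(1-\delta_i)\le e^{-\bar A}$.
\end{proof}

\begin{fact}\label{fact:bin}
Let $a\sim\Bin(n,\delta)$ with $0<\delta<1$. Terms with a factor $a$ are read as $0$ when $a=0$.
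\begin{enumerate}
\item[(a)] If $n\ge1$ and $a'\sim\Bin(n-1,\delta)$, then $\E[aF(a-1)]=n\delta\,\E F(a')$.
\item[(b)] If $F\ge0$, then $\E\big[\frac{a}{n-a+1}F(a-1)\big]\le\frac\delta{1-\delta}\,\E F(a)$.
\item[(c)] If $F$ is nonincreasing, then $\E[aF(a)]\le n\delta\,\E F(a)$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) is a case of Fact~\ref{fact:set}. Part (b) follows from $\frac{s}{n-s+1}\Prob[a=s]=\frac\delta{1-\delta}\Prob[a=s-1]$ for $1\le s\le n$. For (c), take expectations in $(a-\tilde a)(F(a)-F(\tilde a))\le0$, where $\tilde a$ is an independent copy of $a$.
\end{proof}

Call a rate $\delta\in\cD$ \emph{admissible} if $\delta\le2^{-7}$.

\begin{fact}\label{fact:grid}
For every $x>0$ there is an admissible $\delta$ with $\min\{x,2^{-7}\}\le\delta\le2(x+\eps)$.
\end{fact}
\begin{proof}
Since $2^{-7}\in\cD$, the least element of $\cD$ that is at least $\min\{x,2^{-7}\}$ is admissible. It either equals $2^{-K}<2\eps$ or is less than $2x$.
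\end{proof}

The last fact is standard; see \cite[Section 3.7]{CBL}, and \cite{OP} for non-asymptotic estimates.

\begin{fact}\label{fact:max}
There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $n\ge1$, the expected maximum of $m$ independent $\Bin(n,\frac12)$ variables is at least $\frac n2+c_0\min\{n,\sqrt{n\ln m}\}$.
\end{fact}

\subsection{One Step of the Self-Tuning Dynamics}

Fix a step $t$. We write $\E_t$ and $\Prob_t$ for conditioning on everything up to and including the choice of $R^t$, and we drop the superscript $t$ when it is clear. Individual $i$ has type $(j_i,\delta_i)$. The set of active individuals is $\cA$, with $A$ and $\bar A$ as in Fact~\ref{fact:set}.

For a set $B$ of individuals, let $\bar R(B)$ be the mean of $R_{j_i}$ over $i\in B$, and let $u_j(B)$ be the fraction of $B$ that does not hold option $j$. Set $\bar R(\emptyset)=0$ and $u_j(\emptyset)=1$. Define
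\begin{align*}
g(b)&:=\frac{M}{M+b}, & \Lambda(B)&:=\bar R(B)+g(|B|),\\
\rho_j(B)&:=R_j\one[B\ne\emptyset]-\Lambda(B), & \phi_j(B)&:=u_j(B)+g(|B|).
\end{align*}
For nonempty $B$ we have $|R_j-\bar R(B)|\le u_j(B)$, and $\rho_j(\emptyset)=-1$. Hence for all $B$,
\begin{equation}\label{eq:rhophi}
\rho_j(B)\le1\qquad\text{and}\qquad|\rho_j(B)|\le\phi_j(B)\le2 .
\end{equation}
The two quantities that drive the analysis are
\[
r^t_j:=\E_t\,\rho_j(\cA)\qquad\text{and}\qquad v^t_j:=\E_t\,\phi_j(\cA).
\]
The first replaces $R^t_j-\lambda^t$ in \eqref{eq:infinite}. The second plays the role of a variance.

We count an adoption even if the adopted type equals the old one. Given $\cA$, the following hold directly by the definition of the dynamics.
\begin{enumerate}
\item[(D1)] An active individual $i$ adopts some type with probability $\frac12\Lambda(\cA\setminus i)$.
\item[(D2)] The expected number of individuals who sample an active $i$ and adopt its type is $\frac12R_{j_i}\one[A\ge2]$.
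\item[(D3)] The expected number of individuals who adopt $(j,\delta)$ as a fresh type is $\frac12A\,g(A-1)\,\pi(j,\delta)$.
\end{enumerate}

\begin{proposition}\label{prop:explore}
We always have $A\,g(A-1)\le M$. Moreover,
\[
\E_t[A\,g(A-1)]\ge M/2,\qquad \E_t\,g(A)\le\mu W^t,\qquad \Prob_t[A=0]\le\mu .
\]
\end{proposition}
\begin{proof}
The first claim holds because $M\ge1$. All rates are at least $\eps$, so $\bar A\ge N\eps=M\ln(1/\mu)\ge M$. The function $g$ is convex and decreasing, so Fact~\ref{fact:set} and Jensen's inequality give
\[
\E_t[A\,g(A-1)]=\sum_i\delta_i\,\E_t\,g(|\cA\setminus i|)\ge\bar A\,g(\bar A)\ge M/2 .
\]
Next, $\E_t\,g(A)\le M\,\E_t\frac1{1+A}\le M/\bar A$, and $\bar A\ge N/W^t$ by the inequality between the arithmetic and harmonic means. Finally, $\Prob_t[A=0]\le e^{-\bar A}\le\mu^M\le\mu$.
\end{proof}

The first lemma bounds the regret of the whole group by that of its active members plus the drop in patience.

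\begin{lemma}[Patience]\label{lem:patience}
For every step $t$ and option $j$,
\[
R^t_j-\ip{Q^t}{R^t}\le r^t_j+2\big(W^t-\E_tW^{t+1}\big)+4\eps .
\]
\end{lemma}
\begin{proof}
The mean of $1/\delta$ under $\pi$ is $K/Z\le2K$. By (D1)--(D3) and Proposition~\ref{prop:explore},
\[
2N\,\E_t[W^{t+1}-W^t\mid\cA]\le\sum_{i\in\cA}\frac{R_{j_i}-\Lambda(\cA\setminus i)}{\delta_i}+2MK .
\]
When we average over $\cA$ using Fact~\ref{fact:set}, the rates cancel:
\[
2N\,\E_t[W^{t+1}-W^t]\le N\ip QR-\E_t\sum_{i=1}^N\Lambda(\cA\setminus i)+2MK .
\]
Removing one member from $\cA$ lowers $\bar R$ by at most $1/A$ and raises $g$. Removing a non-member changes nothing. So $\sum_{i=1}^N\Lambda(\cA\setminus i)\ge N\Lambda(\cA)-1$, and therefore
\[
\E_t\Lambda(\cA)\le\ip QR+2\big(W^t-\E_tW^{t+1}\big)+\tfrac1N+2\mu K .
\]
By Proposition~\ref{prop:explore}, $R_j\le r_j+\E_t\Lambda(\cA)+\mu$. The lemma follows, since $\mu+\frac1N+2\mu K\le2\mu+3\eps\le4\eps$.
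\end{proof}

The second lemma says that a type grows at least as \eqref{eq:infinite} predicts, up to a second-order term. It needs no lower bound on the number of individuals of that type. Let $n^t_{j,\delta}$ be this number, and put
\[
\kappa:=\frac M{12m}\ge4,\qquad H^t_{j,\delta}:=n^t_{j,\delta}+\kappa .
\]

\begin{lemma}[Growth]\label{lem:growth}
For every step $t$, option $j$ and admissible rate $\delta$,
\[
\E_t\bigg[\frac{H^t_{j,\delta}}{H^{t+1}_{j,\delta}}\bigg]\le\exp\Big(-\frac\delta2\big(r^t_j-6\delta v^t_j\big)\Big).
\]
\end{lemma}

We prove Lemma~\ref{lem:growth} in Section~\ref{sec:growth}. Since no type can outgrow the group, it has the following consequence.

\begin{corollary}\label{cor:mgf}
For every admissible $\delta$ and every fixed $\sigma\in\Sigma_{T,S}$,
\[
\E\exp\Big(\frac\delta2\sum_{t=1}^T\big(r^t_{\sigma_t}-6\delta v^t_{\sigma_t}\big)\Big)\le e^{S\ell}.
\]
\end{corollary}
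\begin{proof}
By Lemma~\ref{lem:growth} and successive conditioning,
\[
\E\prod_{t=1}^T\bigg[\frac{H^t_{\sigma_t,\delta}}{H^{t+1}_{\sigma_t,\delta}}\exp\Big(\frac\delta2\big(r^t_{\sigma_t}-6\delta v^t_{\sigma_t}\big)\Big)\bigg]\le1 .
\]
Within each constant block of $\sigma$ the ratios telescope, and their product is at least $\kappa/(N+\kappa)=e^{-\ell}$.
\end{proof}

\subsection{Main Result: Regret of the Self-Tuning Dynamics in Finite Populations}

\subsubsection{Arbitrary Rewards}

\begin{theorem}[Regret in Every Environment]\label{thm:main}
Let $0<\mu\le10^{-3}$ and $N\ge48m/\mu$. For all initial options, every environment and all $1\le S\le T$, the self-tuning dynamics satisfies
\[
\Reg_N(T,S)\le128\sqrt{\frac{S\ln(1+12m/\mu)}{T}}+40\,\mu\ln\frac1\mu .
\]
\end{theorem}
\begin{proof}
We have $W^1=2\le W^{T+1}$. The patience term in Lemma~\ref{lem:patience} does not depend on $j$, and its sum over $t$ has expectation $2(W^1-\E W^{T+1})\le0$. Hence
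\[
\Reg_N(T,S)\le\frac1T\,\E\max_{\sigma\in\Sigma_{T,S}}\sum_{t=1}^Tr^t_{\sigma_t}+4\eps .
\]
Let $\delta$ be admissible. We apply the inequality $\E\max_\sigma X_\sigma\le\ln\sum_\sigma\E e^{X_\sigma}$ to the exponents in Corollary~\ref{cor:mgf}, and use $v^t_j\le2$. This gives
\[
\Reg_N(T,S)\le\frac2\delta\cdot\frac{S\ell+\ln|\Sigma_{T,S}|}{T}+12\delta+4\eps .
\]
Put $z=S/T$. We have $|\Sigma_{T,S}|\le\binom{T-1}{S-1}m^S\le(em/z)^S$. Also
\[
z\ln(1/z)=2z\ln(1/\mu)+z\ln(\mu^2/z)\le2z\ell+\mu^2 .
\]
Thus $(S\ell+\ln|\Sigma_{T,S}|)/T\le4z\ell+\mu^2\le y^2$, where $y:=2\sqrt{z\ell}+\mu$. So for every admissible $\delta$,
\[
\Reg_N(T,S)\le2y^2/\delta+12\delta+4\eps .
\]
If $y\le1/64$, Fact~\ref{fact:grid} gives an admissible $\delta\in[y/2,\,y+2\eps]$, and the regret is at most $16y+28\eps$. If $y>1/64$, the regret is at most $1\le64y$. In both cases it is at most
\[
64y+28\eps=128\sqrt{z\ell}+64\mu+28\eps\le128\sqrt{z\ell}+40\eps .\qedhere
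\]
\end{proof}

The rate $\delta$ is chosen only in the analysis, which is why one dynamics serves all $T$ and $S$. If the initial rates are arbitrary, the same proof gives the bound with an additional term $2W^1/T\le2/(\eps T)$.

The theorem also covers qualities that drift, measured by their total variation as in \cite{BGZ}.

\begin{corollary}[Drifting Qualities]
Suppose that, given the past, $R^t$ has mean $\eta^t$, where $(\eta^t)$ is a fixed sequence with $\sum_{t<T}\|\eta^{t+1}-\eta^t\|_\infty\le\Gamma$ for some $\Gamma>0$. Then
\[
\frac1T\sum_{t=1}^T\Big(\max_j\eta^t_j-\E\ip{Q^t}{R^t}\Big)=O\Big((\Gamma\ell/T)^{1/3}+\sqrt{\ell/T}+\eps\Big).
\]
\end{corollary}
\begin{proof}
Let $x=(\Gamma\ell/T)^{1/3}$. Start a new block whenever the variation accumulated since the start of the current block exceeds $x$. This gives $S\le1+\Gamma/x$ blocks. The option that is best at the start of a block stays within $2x$ of the best throughout it. So the left side is at most $2x+\Reg_N(T,S)$. Now apply Theorem~\ref{thm:main}, noting that $\sqrt{S\ell/T}\le\sqrt{\ell/T}+x$.
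\end{proof}

\subsubsection{Rewards with a Margin}

We first record two inequalities for a fixed option $j$ and any $t\ge0$. Summing Lemma~\ref{lem:patience} gives
\begin{equation}\label{eq:sum1}
\E\sum_{s=1}^t\big(R^s_j-\ip{Q^s}{R^s}\big)+2\,\E W^{t+1}\le\E\sum_{s=1}^tr^s_j+4+4\eps t .
\end{equation}
Corollary~\ref{cor:mgf} with $S=1$ and Jensen's inequality give, for every admissible $\delta$,
\begin{equation}\label{eq:sum2}
\E\sum_{s=1}^tr^s_j\le\frac{2\ell}\delta+6\delta\,\E\sum_{s=1}^tv^s_j .
\end{equation}

An environment has \emph{margin} $\Delta\in(0,1]$ if, for all $t$ and all $j\ne1$, the conditional mean of $R^t_1-R^t_j$ is at least $\Delta$, given everything before the choice of $R^t$. The environment of \cite{CKV} has margin $\eta_1-\eta_2$.

\begin{theorem}[Regret with a Margin]\label{thm:gap}
In an environment with margin $\Delta$, for every $T\ge1$,
\[
\frac1T\,\E\sum_{t=1}^T\big(R^t_1-\ip{Q^t}{R^t}\big)\le\frac{400\,\ell}\Delta\Big(\frac1T+\mu\Big)
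\qquad\text{and}\qquad
\E W^T\le\frac{200\,\ell}\Delta(1+\mu T).
\]
\end{theorem}
\begin{proof}
Define
\[
Y:=\max_{0\le t\le T}\E\sum_{s=1}^tr^s_1,\qquad U:=Y+4+4\eps T,\qquad V:=\E\sum_{t=1}^Tv^t_1\le2T .
\]
For $j=1$, both terms on the left of \eqref{eq:sum1} are nonnegative. So the cumulative regret is at most $U$, and $\E W^t\le U/2$ for all $t\le T$. It remains to show that $U\le400\,\ell(1+\mu T)/\Delta$.

Fix the history before $R^t$ is chosen, and fix a set $B$. If $B$ is nonempty, the mean of $\rho_1(B)$ over $R^t$ is at least $\Delta u_1(B)-g(|B|)$. If $B$ is empty, then $\rho_1(B)=-1$ and $u_1(B)=g(0)=1$. In both cases the mean is at least
\[
\Delta u_1(B)-2g(|B|)\ge\Delta\phi_1(B)-3g(|B|).
\]
Given this history, $\cA$ is independent of $R^t$. Averaging over $B=\cA$ and using Proposition~\ref{prop:explore}, we obtain $\Delta\,\E v^t_1\le\E r^t_1+3\mu\,\E W^t$. Summing over $t$ gives
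\begin{equation}\label{eq:V}
\Delta V\le Y+\tfrac32\mu TU\le\tfrac32(1+\mu T)\,U .
\end{equation}
Let $x:=\Delta/(128(1+\mu T))\le2^{-7}$, and take an admissible $\delta\in[x,\,2x+2\eps]$. By \eqref{eq:sum2} and \eqref{eq:V},
\[
Y\le\frac{2\ell}x+12xV+12\eps V\le\frac{256\,\ell(1+\mu T)}\Delta+\frac U4+24\eps T .
\]
Since $\eps\le\mu\ell$, we have $4+28\eps T\le28\,\ell(1+\mu T)$. Therefore $\frac34U\le284\,\ell(1+\mu T)/\Delta$, which gives the required bound.
\end{proof}

\subsection{The Rate Selected by the Group}

\begin{theorem}[The Rate Depends on the Context]\label{thm:rate}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] In an environment with margin $\Delta$, we have $\E\bar\delta^T\ge\Delta/(400\,\ell)$ for all $T\le1/\mu$.
\item[(b)] In the minority game, for all $T$ with $\ell\le T\le1/\eps^2$,
\[
\frac{c}{\sqrt{\ell T}}\le\frac1T\sum_{t=1}^T\E\bar\delta^t\le C\sqrt{\frac\ell T}.
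\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:gap} and the inequality $\E[1/W^T]\ge1/\E W^T$.

For (b), let $y_t:=|Q^t_1-\frac12|$. Then $\ip{Q^t}{R^t}=\frac12-y_t$ and $R^t_1+R^t_2=1$. Take $\delta$ from Fact~\ref{fact:grid} with $x=\sqrt{\ell/T}\le1$. As $\eps\le T^{-1/2}\le x$, we have $x/128\le\delta\le4x$. Averaging \eqref{eq:sum1} and \eqref{eq:sum2} over $j=1,2$ gives, for $0\le t\le T+1$,
\begin{equation}\label{eq:minority}
\sum_{s=1}^t\E y_s+2\,\E W^{t+1}\le\frac{2\ell}\delta+12\delta t+4+4\eps t=O\big(\sqrt{\ell T}\big).
\end{equation}
The lower bound follows from \eqref{eq:minority} and Jensen's inequality.

For the upper bound, we show that a group with a high rate moves too much to keep $y_t$ small. Fix a step $t$. Let $a_+$ and $a_-$ be the numbers of active holders of the rewarded and the unrewarded option, and let $\bar a_+$ and $\bar a_-$ be their conditional means. Nobody leaves the rewarded option by copying. By (D3) and Proposition~\ref{prop:explore}, at most $M/2$ individuals leave it by drawing a fresh type, in expectation. The expected number who join it by copying is
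\[
\frac12\,\E_t\frac{a_+a_-}{A-1}=\frac12\sum_{i,i'}\delta_i\delta_{i'}\,\E_t\frac1{1+|\cA\setminus\{i,i'\}|}\ge\frac{\bar a_+\bar a_-}{2(1+\bar A)}\ge\frac{\min\{\bar a_+,\bar a_-\}}8 .
\]
Here $i$ ranges over the holders of the rewarded option, $i'$ ranges over the rest, and the first fraction is $0$ if $a_+a_-=0$. The last step uses $\bar A=\bar a_++\bar a_-\ge1$.

By the Cauchy--Schwarz inequality, the rates of the holders of option $j$ sum to at least
\[
\frac{(NQ_j^t)^2}{NW^t}\ge N\big(\tfrac12-y_t\big)^2\,\bar\delta^t\ge N\big(\tfrac14-y_t\big)\,\bar\delta^t .
\]
So the popularity of the rewarded option rises in expectation by at least $\bar\delta^t/32-y_t-\mu/2$. On the other hand, it rises by at most $y_t+y_{t+1}$. Hence
\[
\E\bar\delta^t\le64\,\E y_t+32\,\E y_{t+1}+16\mu .
\]
Sum over $t\le T$, and apply \eqref{eq:minority} and $\mu\le\eps\le T^{-1/2}$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

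A \emph{protocol} is any randomized procedure that assigns an option to each of the $N$ individuals at step $t$, given the history before that step. It may be centralized, see all past rewards, and know $T$ and $S$.

\begin{theorem}[Lower Bound for All Protocols]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $N\ge1$, $m\ge2$ and $1\le S\le T$, every protocol has an environment in which
\[
\Reg_N(T,S)\ge c\,\min\Big\{1,\ \sqrt{\frac{S\ln m}T}+\frac mN\Big\}.
\]
\end{theorem}
\begin{proof}
It suffices to give one environment for each of the two terms.

First let all rewards be independent fair bits. The group earns $\frac12$ per step in expectation. Split time into $S$ blocks, each of length at least $\lfloor T/S\rfloor\ge T/(2S)$, and let the comparator use the best option in each block. By Fact~\ref{fact:max}, the regret is at least $\frac{c_0}2\min\{1,\sqrt{S\ln m/T}\}$.

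Next let $k=\min\{m-1,N\}$. Let $q$ be a distribution on the options that gives mass $1/(2N)$ to each of $k$ options and the remaining mass to one other. The environment rewards the options that are less popular than $q$ prescribes: $R^t_j=\one[Q^t_j<q_j]$. Every $Q^t_j$ is a multiple of $1/N$, so at every step
\[
\ip q{R^t}-\ip{Q^t}{R^t}=\tfrac12\|q-Q^t\|_1\ge\frac k{4N}\ge\frac18\min\Big\{1,\frac mN\Big\}.
\]
The best single option earns at least $\sum_t\ip q{R^t}$, which completes the proof.
\end{proof}

The second environment reacts to the current popularities. We do not claim that the term $m/N$ is necessary for rewards that are fixed in advance.

Now let $m=2$. In an \emph{option-only rule}, the state of an individual is its option. At each step, every individual sees $R^t$, inspects the current options of some others, and chooses its next option. It may choose whom to inspect randomly and adaptively. The rule may depend on $N$, but it is anonymous and time-independent, so the law of $Q^{t+1}$ is determined by $Q^t$ and $R^t$. The rule has \emph{load} $h$ if, for every configuration and reward vector, each individual is inspected by at most $h$ others in expectation. The protocols of \cite{LA} are option-only rules of load $1$. The self-tuning dynamics also has load $1$, as shown in Section~\ref{sec:model}.

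\begin{theorem}[Lower Bound for Option-Only Rules]\label{thm:optiononly}
Let $N$ be even, and consider an option-only rule of load $h$. Suppose that $\Reg_N(\tau,1)\le1/16$ from every initial configuration, both when $R^t\equiv(1,0)$ and when $R^t\equiv(0,1)$. Then there is an environment in which, from every initial configuration and for all $T\ge2$,
\[
\Reg_N(T,1)\ge\frac1{64(h+4)^2\tau^2}.
\]
\end{theorem}
\begin{proof}
Write $+$ for the reward vector $(1,0)$ and $-$ for $(0,1)$. For $p$ in the grid $\{0,\frac1N,\dots,1\}$, let $s_\pm(p)$ be the expected value of $|Q^{t+1}_1-p|$ given that $Q^t_1=p$ and $R^t=\pm$.

Run one step, with the same coins, from two configurations that differ in one individual. Only that individual and those who inspect it can choose differently. So the next popularities differ by at most $(h+1)/N$ in expectation. It follows that $s_+$ and $s_-$ are $(h+2)$-Lipschitz on the grid.

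\emph{Claim.} Let $p$ be a grid point, and let $d>0$ satisfy $[p-d,p+d]\subseteq[\frac18,\frac78]$. For each sign, there is a grid point $q$ with $|q-p|<d$ and $s_\pm(q)\ge d/(2\tau)$.

Suppose not, and start at $p$ in the constant environment of that sign. The expected distance traveled in the first $\tau$ steps, up to and including the first exit from $(p-d,p+d)$, is less than $d/2$. By Markov's inequality, with probability more than $\frac12$ there is no exit. On this event the group loses more than $\frac18$ at each of these steps, and its loss is never negative. So $\Reg_N(\tau,1)>1/16$, a contradiction. This proves the claim.

Apply the claim with $p=\frac12$, $d=\frac14$ and the sign $+$. This gives $p'\in(\frac14,\frac34)$ with $s_+(p')\ge1/(8\tau)$. Apply it again at $p'$, with $d=1/(16(h+2)\tau)$ and the sign $-$. This gives a grid point $q$ with
\[
s_-(q)\ge\zeta:=\frac1{32(h+2)\tau^2}
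\qquad\text{and}\qquad
s_+(q)\ge\frac1{8\tau}-(h+2)d=\frac1{16\tau}\ge\zeta .
\]
Let the environment play $+$ when $Q^t_1<q$ and $-$ otherwise, and put $y_t=|Q^t_1-q|$. At step $t$ the mixture $(q,1-q)$ earns exactly $y_t$ more than the group, so $\Reg_N(T,1)\ge\frac1T\sum_{t\le T}\E y_t$. By the triangle inequality and the Lipschitz property,
\[
y_t+\E_t\,y_{t+1}\ge\min\{s_+(Q^t_1),s_-(Q^t_1)\}\ge\zeta-(h+2)y_t .
\]
Summing over $t<T$ gives $(h+4)\sum_{t\le T}\E y_t\ge(T-1)\zeta\ge T\zeta/2$, and the theorem follows.
\end{proof}

\section{Proof of Lemma \ref{lem:growth}}\label{sec:growth}

Fix $t$, $j$ and an admissible $\delta$, and drop them from the notation. All expectations are conditional on the history up to and including $R^t$. Let $n$ and $n+X$ be the numbers of individuals of type $(j,\delta)$ before and after the step, and let $H=n+\kappa$. We start from the exact identity
\begin{equation}\label{eq:identity}
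\frac H{H+X}=1-\frac XH+\frac1H\cdot\frac{X^2}{H+X}.
\end{equation}

Let $a$ be the number of active individuals of type $(j,\delta)$, and let $\cO$ be the set of active individuals of other types. Then $a\sim\Bin(n,\delta)$ is independent of $\cO$, so we may apply Fact~\ref{fact:bin} conditionally on $\cO$. For $0\le s\le n$, write $\rho(s)$ and $\phi(s)$ for the values of $\rho_j$ and $\phi_j$ on a set made of $\cO$ and $s$ individuals of type $(j,\delta)$. Thus $r=\E\rho(a)$ and $v=\E\phi(a)$. Adding a holder of $j$ to a set increases neither $u_j$ nor $g$, so $\phi(s)$ is nonincreasing in $s$.

Let $I:=\frac12A\,g(A-1)\,\pi(j,\delta)$ be the expected inflow from exploration, given $\cA$. We have $\delta/m\le\pi(j,\delta)\le2\delta/m$ and $M=12m\kappa$. So Proposition~\ref{prop:explore} gives
\begin{equation}\label{eq:inflow}
0\le I\le12\kappa\delta\qquad\text{and}\qquad\E I\ge3\kappa\delta .
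\end{equation}

\paragraph{Stage 1: conditioning on the active set.}
For $i\in\cA$, let $G_i$ indicate that $i$ adopts the type $(j,\delta)$. Let $L_i$ indicate that $i$ had type $(j,\delta)$ and adopts some type. Then $X=\sum_{i\in\cA}(G_i-L_i)$, and the summands are independent given $\cA$. By (D2) and (D3), the conditional mean of $\sum_iG_i$ is $\frac12aR_j\one[A\ge2]+I$. By (D1), each of the $a$ active individuals of type $(j,\delta)$ has $L_i=1$ with probability $\frac12\Lambda(\cA\setminus i)\le1$. For such an $i$, the set $\cA\setminus i$ is nonempty exactly when $A\ge2$. Using $(G_i-L_i)^2\le G_i+L_i$, we get
\begin{equation}\label{eq:condmean}
\E[X\mid\cA]=\tfrac12a\,\rho(a-1)+I,\qquad \mathrm{Var}[X\mid\cA]\le\tfrac32a+I .
\end{equation}
The square of the conditional mean is at most $\frac12a^2\rho(a-1)^2+2I^2$. Write $a^2=a+a(a-1)$, and use the bounds $\rho^2\le4$ and $\rho^2\le2\phi$ from \eqref{eq:rhophi}. This gives
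\begin{equation}\label{eq:condsecond}
\E[X^2\mid\cA]\le a\Big(\tfrac72+(a-1)\phi(a-1)\Big)+I+2I^2 .
\end{equation}

\paragraph{Stage 2: the first-order term.}
Suppose that $n\ge1$, and let $a'\sim\Bin(n-1,\delta)$ be independent of $\cO$. Conditioning on whether one fixed individual of the type is active, we have
\[
r=(1-\delta)\,\E\rho(a')+\delta\,\E\rho(a'+1)\qquad\text{and}\qquad v\ge(1-\delta)\,\E\phi(a').
\]
Since $|\rho|\le\phi$ and $\phi$ is nonincreasing,
\[
|r-\E\rho(a')|\le2\delta\,\E\phi(a')\le\frac{2\delta v}{1-\delta}\le3\delta v .
\]
By \eqref{eq:condmean} and Fact~\ref{fact:bin}(a), it follows that $\E X\ge\frac12n\delta(r-3\delta v)+\E I$. This inequality also holds for $n=0$. Substituting $n=H-\kappa$ and using $r\le1$ and $v\ge0$, we obtain
\begin{equation}\label{eq:first}
\E X\ge H\Big(\frac{\delta r}2-\frac32\delta^2v\Big)-\frac{\kappa\delta}2+\E I .
\end{equation}

\paragraph{Stage 3: the second-order term.}
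Only active individuals can leave the type, so
\[
H+X\ge n-a+\kappa\ge\max\{n-a+1,\ \kappa\}.
\]
This lower bound is determined by $\cA$. Hence \eqref{eq:condsecond} gives
\[
\E\frac{X^2}{H+X}\le\E\Big[\frac a{n-a+1}\Big(\tfrac72+(a-1)\phi(a-1)\Big)\Big]+\E\frac{I+2I^2}\kappa .
\]
By Fact~\ref{fact:bin}(b) and (c), the first expectation on the right is at most
\[
\frac\delta{1-\delta}\Big(\frac72+\E[a\,\phi(a)]\Big)\le\frac\delta{1-\delta}\Big(\frac72+n\delta v\Big)\le4\delta+\frac32H\delta^2v .
\]
For the second, \eqref{eq:inflow} together with $\kappa\ge4$ and $\delta\le2^{-7}$ gives $(I+2I^2)/\kappa\le I(\frac14+24\delta)\le I/2$. Therefore
\begin{equation}\label{eq:second}
\E\frac{X^2}{H+X}\le4\delta+\frac32H\delta^2v+\frac12\,\E I .
\end{equation}

Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:identity}, we obtain
\[
\E\frac H{H+X}\le1-\frac{\delta r}2+3\delta^2v+\frac1H\Big(\frac{\kappa\delta}2+4\delta-\frac12\,\E I\Big).
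\]
By \eqref{eq:inflow}, the last bracket is at most $(4-\kappa)\delta\le0$. The lemma now follows from $1+x\le e^x$. \qed

\section{Conclusion and Future Work}

A group of imitators does not have to be given the right learning rate. If the frequency of taking part is copied together with the option, then the same process that selects good options also selects a suitable rate. In the worst case, the resulting group is within a logarithmic factor of any group of the same size, however that group is organized.

Several questions remain. We do not know whether the logarithmic gaps between Theorems~\ref{thm:main} and~\ref{thm:lower} can be closed by individuals with so little state. Our dynamics lets active individuals find one another within a step, and it is open whether self-tuning is possible with exactly one uniform sample per step, or on a sparse network. Finally, our results show that groups \emph{can} tune themselves, which does not show that human or animal groups do. Theorem~\ref{thm:rate} suggests a test: under crowding, the mean time that individuals wait before reconsidering should grow roughly like the square root of the elapsed time, while it should stay short when one option is clearly the best.

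\end{document}
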